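# What Reinforcement Learning Learns From Trajectories Generated With Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory generation lets a policy gradient method train on linear combinations of historical trajectories of a linear system. With noise-free data, the generated trajectories are exact for every feedback gain. We ask what the same algorithm learns when the data contain noise.

We show that the score of the policy acquires a nonzero mean, given by the gradient of a log-determinant. Over long horizons this term overrides the cost. For state feedback, its limit has a single critical point, the gain that collected the data. Hence, at every positive noise level and all sufficiently long horizons, the mean REINFORCE iteration diverges from every initial gain outside a prescribed neighborhood of that point. This holds even with unlimited open-loop data. For noise of size $\sigma$, the failure begins at horizons of order $\sigma^{-2}$ at stabilizing gains and $\log(1/\sigma)$ at destabilizing gains. A baseline removes the first failure but not the second. For output feedback, the function being maximized tends, as the noise vanishes, to the sum of the log-moduli of the unstable closed-loop poles, up to a constant.

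## 1. Introduction

Policy gradient methods tune a controller without a model, but every update needs new trajectories of the current controller (Williams, 1992; Fazel et al., 2018). Cui et al. (2022) removed this requirement for noise-free linear systems. Building on the fundamental lemma (Willems et al., 2005), they impose the feedback law and a sampled exploration sequence as constraints on a combination of the columns of a Hankel matrix. They prove that the minimum-norm solution gives exactly the trajectory that the system would have produced. Their theorems make no claim about noisy data.

The effect of noise on other data-driven methods is better understood. Moffat et al. (2025) quantify two biases of predictive control, one caused by closed-loop data and one by optimistic adjustment of the prediction. Sasfi et al. (2025) interpret Hankel predictors as Gaussian conditioning and regularized predictive control as optimism. Zeng et al. (2024) show that a semidefinite program for data-driven linear quadratic regulation returns the zero gain under arbitrarily small noise.

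These results concern a predictor or a single optimization problem. In trajectory generation, the gain being learned enters the minimum-norm problem, so the implied dynamics change at every training step. To our knowledge, the resulting iteration has not been analyzed. We therefore ask: *If the historical data are noisy, what does policy gradient on the generated trajectories optimize?*

This paper answers the question for the mean update. The contributions are as follows.

1) For any data, we identify the bias of the score exactly (Lemma 1). For state feedback, Theorem 1 shows that this bias causes global divergence at long horizons, for both quadratic and $\ell_1$ costs.

2) Theorem 2 finds the horizons at which the failure begins. Theorem 3 shows that, with a baseline, a destabilizing gain is carried out of any prescribed ball without losing an unstable pole.

3) Theorem 4 treats output feedback and general stationary data, with no assumption of a linear plant.

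Several ideas are borrowed. That conditioning makes disturbances cooperative is familiar from risk-seeking control (Jacobson, 1973) and control as inference (Levine, 2018). Anticipating transformations of Gaussian noise are known to carry a Jacobian (Ramer, 1974). Our Riccati gradient calculation follows the pattern of Fazel et al. (2018) and Zhang et al. (2021). The eigenvector test in Theorem 3 is modeled on the classical fact that orthogonal polynomials on the unit circle have their zeros inside it.

## 2. Preliminaries and problem formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|a\|_M^2=a^\top Ma$. A semicolon stacks blocks vertically. The symbol $\oint$ denotes the average over $|z|=1$. A matrix is *stable* if its eigenvalues lie in the open unit disc, and *hyperbolic* if none lies on the unit circle. Positive constants $\kappa$ may change from line to line, but never depend on the horizon $T$ or the data length $L$.

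### 2.2 Problem formulation

The historical data are $L$ samples of the stationary solution of

$$x_d(k+1)=Ax_d(k)+Bu_d(k)+e(k),\qquad u_d(k)=Kx_d(k)+v(k),\tag{1}$$

where $x_d\in\mathbb R^n$, $u_d\in\mathbb R^m$, and $A_K:=A+BK$ is stable. The sequences $e$ and $v$ are independent, each i.i.d. with zero mean, with covariances $W\succ0$ and $V\succ0$. The case $K=0$ is an open-loop experiment with white input.

The filter $(v,e)\mapsto(u_d,x_d)$ is stable and has a polynomial inverse. Thus the spectral density $\Phi$ of $[u_d;x_d]$ satisfies

$$\underline\lambda I\preceq\Phi(z)\preceq\bar\lambda I\quad\text{on }|z|=1,\qquad\text{for some }\underline\lambda>0.\tag{2}$$

Let $\mathcal H$ be the input-state Hankel matrix of depth $T$. Put $\hat\Gamma=\mathcal H\mathcal H^\top/(L-T+1)$ and $\Gamma=\mathbb E\hat\Gamma$. The bounds (2) hold for $\Gamma$ at every $T$. By ergodicity, $\hat\Gamma\to\Gamma$ almost surely as $L\to\infty$.

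For a gain $\theta\in\mathbb R^{m\times n}$, write $F=A+B\theta$ and $\Delta=\theta-K$. We call $\theta$ stabilizing or hyperbolic when $F$ is stable or hyperbolic.

**Trajectory generation.** For a trajectory $\tau=[u(0);\dots;u(T-1);x(0);\dots;x(T-1)]$, define

$$M_\theta\tau=[u(0)-\theta x(0);\dots;u(T-1)-\theta x(T-1);x(0)],\qquad G_\theta=M_\theta\mathcal H.$$

Sample $R=[w(0);\dots;w(T-1);x(0)]$ with independent blocks $w(k)\sim\mathcal N(0,S)$ and $x(0)\sim\mathcal N(0,S_0)$, where $S,S_0\succ0$. Denote the covariance of $R$ by $\Sigma_R$. Algorithm 1 of Cui et al. (2022) returns

$$\tau=\mathcal HG_\theta^\top(G_\theta G_\theta^\top)^{-1}R=N_\theta R,\qquad N_\theta:=\hat\Gamma M_\theta^\top(M_\theta\hat\Gamma M_\theta^\top)^{-1}.\tag{3}$$

### 2.3 Gradients from generated trajectories

The cost is $c(\tau)=\sum_k|[u(k);x(k)]|^p$, where $|\cdot|$ is any norm and $1\le p\le2$. This includes positive definite quadratic costs and weighted $\ell_1$ costs such as those of Cui et al. (2022).

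Let $J(\theta)=\mathbb E\,c(N_\theta R)$, where expectations from now on are over $R$, with the data fixed. The score of the Gaussian policy, the mean REINFORCE update, and the mean update with baseline are

$$s=\sum_kS^{-1}w(k)x(k)^\top,\qquad d(\theta)=\mathbb E[c\,s],\qquad d_b(\theta)=\mathbb E[(c-J)s].$$

Generated trajectories require no further measurements, so we study the infinite-batch iteration

$$\theta_{j+1}=\theta_j-\alpha\,d(\theta_j).\tag{4}$$

Since $u(0)=\theta x(0)+w(0)$, the cost $J$ has a positive lower bound independent of $\theta$, $T$ and the data. With noise-free data satisfying the rank condition of the fundamental lemma, both $d$ and $d_b$ equal the true policy gradient.

## 3. Policy Gradient on Generated Trajectories for State-Feedback Control

We first compute the mean of the score. We then determine its effect over long horizons and locate the horizons at which it begins to matter.

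### 3.1 The mean of the score

Define

$$\Psi(\theta)=\tfrac12\log\det(M_\theta\hat\Gamma M_\theta^\top).$$

Up to a constant, this is $\frac12\log\det(G_\theta G_\theta^\top)$.

**Lemma 1.** *For any data such that $G_\theta$ has full row rank,*

$$\mathbb Es=-\nabla\Psi,\qquad d=d_b-J\nabla\Psi.\tag{5}$$

*If $G_\theta$ is square, as at the minimal data length $L=(m+1)T-1+n$, then*

$$d=|\det G_\theta|\;\nabla\big(J/|\det G_\theta|\big).$$

*Proof.* For a direction $\delta\in\mathbb R^{m\times n}$, let $D_\delta\tau=[\delta x(0);\dots;\delta x(T-1);0]$. Then $M_{\theta+t\delta}=M_\theta-tD_\delta$, so

$$\langle\nabla\Psi,\delta\rangle=-\operatorname{tr}(D_\delta N_\theta),\qquad\langle s,\delta\rangle=R^\top\Sigma_R^{-1}D_\delta N_\theta R.\tag{6}$$

Taking expectations gives (5).

In the square case, let $f$ be the density of $R$. A change of variables gives $J/|\det G_\theta|=\int c(\mathcal Hg)f(G_\theta g)\,dg$. Differentiate under the integral and use $\nabla_\theta\log f(G_\theta g)=s$. ∎

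On a real system, $x(k)$ is independent of $w(k)$, so $\mathbb Es=0$. With noisy data, (3) chooses the whole trajectory at once, and $x(k)$ can depend on present and future perturbations. The next lemma shows that this choice also hides instability.

**Lemma 2.** *Suppose $\|\hat\Gamma-\Gamma\|\le\underline\lambda/2$, and put $\kappa_0=(1+2\bar\lambda/\underline\lambda)^{1/2}$. Then $\|N_\theta R\|\le\kappa_0\|\tau'\|$ whenever $M_\theta\tau'=R$. For every $\theta$ and $T$,*

$$\|N_\theta\|\le\kappa_0(1+\|\theta\|),\qquad M_\theta M_\theta^\top\succeq(1+\|\theta\|)^{-2}I.$$

*Proof.* The trajectory $N_\theta R$ minimizes $\tau^\top\hat\Gamma^{-1}\tau$ subject to $M_\theta\tau=R$, and the condition number of $\hat\Gamma$ is at most $\kappa_0^2$. This proves the first claim. Setting $x(k)=0$ for $k\ge1$ and $u=\theta x+w$ defines a right inverse of $M_\theta$ of norm at most $1+\|\theta\|$. This proves the other two. ∎

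### 3.2 Long horizons

**Theorem 1.** *Fix the system (1), the policy covariances and the cost. For every $\varepsilon>0$ there exist $\bar T,\eta,\bar\alpha>0$ with the following property. If*

$$T\ge\bar T,\qquad\|\hat\Gamma-\Gamma\|\le\eta,\qquad0<\alpha\le\bar\alpha/T^2,$$

*then every run of (4) with $\|\theta_0-K\|\ge\varepsilon$ satisfies $\|\theta_j\|\to\infty$.*

The condition on $\hat\Gamma$ holds almost surely for all sufficiently long records, so collecting more data does not help. The noise may be arbitrarily small. The run may start at the optimal controller, provided that it lies outside the excluded neighborhood. Since $u(0)=\theta x(0)+w(0)$, the cost on the real system also tends to infinity.

The proof uses the function

$$\psi(\theta)=\tfrac12\oint\log\det\big([I,\,-\theta]\,\Phi(z)\,[I,\,-\theta]^\top\big),\tag{7}$$

which is smooth by (2) and does not involve the cost. We show that the iteration ascends $\psi$ on bounded sets, that large gains keep growing, and that $K$ is the only critical point of $\psi$. The first two facts are proved in Appendices A.1 and A.2.

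**Lemma 3.** *If $\hat\Gamma=\Gamma$, then $\Psi/T\to\psi$ as $T\to\infty$. For every compact set $\Theta$ and every $\epsilon>0$, there exist $\bar T,\eta>0$ such that $T\ge\bar T$ and $\|\hat\Gamma-\Gamma\|\le\eta$ imply*

$$\big\|d/(TJ)+\nabla\psi\big\|_F\le\epsilon\quad\text{on }\Theta.$$

**Lemma 4.** *There exists $\bar T$ such that, if $T\ge\bar T$, $\|\hat\Gamma-\Gamma\|\le\underline\lambda/2$ and $\|\theta\|\ge4\kappa_0$, then for every $\alpha>0$,*

$$\|\theta-\alpha d(\theta)\|\ge\|\theta\|+\frac{\alpha TJ(\theta)}{2\|\theta\|}.$$

**Lemma 5.** *For every $\theta$, the equation*

$$P=\Delta^\top V^{-1}\Delta+F^\top\tilde PF,\qquad\tilde P:=P(I+WP)^{-1},\tag{8}$$

*has a unique positive semidefinite solution, and $\tilde F:=(I+WP)^{-1}F$ is stable. Moreover,*

$$\psi(\theta)=\tfrac12\log\det V+\tfrac12\log\det(I+WP).\tag{9}$$

*The function $\psi$ is coercive, and its unique minimizer $K$ is its only critical point.*

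*Proof.* Equation (8) is the Riccati equation for the pair $(F,I)$ with state weight $\Delta^\top V^{-1}\Delta$ and input weight $W^{-1}$. The pair $(F,V^{-1/2}\Delta)$ is detectable because $F-B\Delta=A_K$.

For a stabilizable and detectable problem, the Riccati iterates $P_j$ from $P_0=0$ converge to the unique positive semidefinite solution, and that solution is stabilizing (Anderson and Moore, 1979). Here the closed-loop matrix is $\tilde F$. The implicit function theorem shows that $P$ is smooth in $\theta$.

To prove (9), take $\hat\Gamma=\Gamma$. For a trajectory with $M_\theta\tau=R$, put

$$\tilde v(k)=\Delta x(k)+w(k),\qquad\tilde e(k)=x(k+1)-Fx(k)-Bw(k).$$

These are the values of $v$ and $e$ that would explain $\tau$ under (1). In the data, $x_d(0)$ and the subsequent noises are uncorrelated. Hence, apart from a term depending only on $x(0)$, the form $\tau^\top\Gamma^{-1}\tau$ equals

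$$\mathcal E=\sum_{k=0}^{T-1}\|\tilde v(k)\|_{V^{-1}}^2+\sum_{k=0}^{T-2}\|\tilde e(k)\|_{W^{-1}}^2.\tag{10}$$

The generator minimizes $\mathcal E$ over $x(1),\dots,x(T-1)$. Let $\Omega$ be the matrix of this quadratic form when $R=0$.

The change of variables $\tau\mapsto(R,x(1),\dots,x(T-1))$ has determinant $\pm1$. The Schur complement formula therefore gives

$$\det(M_\theta\Gamma M_\theta^\top)=\det\Gamma\,\det\Omega.\tag{11}$$

Eliminating $x(T-1),\dots,x(1)$ in this order produces the pivots $W^{-1}+P_1,\dots,W^{-1}+P_{T-1}$. Also $\det\Gamma=\det\operatorname{Cov}(x_d(0))\,(\det V)^T(\det W)^{T-1}$. Thus

$$2\Psi=\log\det\operatorname{Cov}(x_d(0))+T\log\det V+\sum_{j=1}^{T-1}\log\det(I+WP_j).$$

Dividing by $T$ and using Lemma 3 gives (9). Since $P\succeq\Delta^\top V^{-1}\Delta$, and $P=0$ at $\theta=K$, the function $\psi$ is coercive with unique minimizer $K$.

It remains to exclude other critical points. Put $E=V^{-1}\Delta+B^\top\tilde PF$. Differentiating (8) in the direction $\delta$ gives

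$$\dot P=E^\top\delta+\delta^\top E+\tilde F^\top\dot P\tilde F.$$

Consequently,

$$\nabla\psi=E\sum_{j\ge0}\tilde F^j(W^{-1}+P)^{-1}(\tilde F^\top)^j.$$

The sum is positive definite, so a critical point has $E=0$. Substituting $A_K=F-B\Delta$ then yields

$$A_K^\top\tilde PA_K=F^\top\tilde PF+2\Delta^\top V^{-1}\Delta+\Delta^\top B^\top\tilde PB\Delta\succeq P.$$

As $\tilde P\preceq P$, we obtain $P\preceq A_K^\top PA_K$. Iterating this inequality and using the stability of $A_K$ gives $P=0$, and hence $\Delta=0$. ∎

*Proof of Theorem 1.* Let $\psi_0=\min\{\psi(\theta):\|\theta-K\|\ge\varepsilon\}$, which exceeds $\psi(K)$. The set

$$\Theta=\{\theta:\psi(\theta)\ge\psi_0,\ \|\theta\|\le4\kappa_0\}$$

is compact and excludes $K$. By Lemma 5, $\|\nabla\psi\|_F\ge\mu$ on $\Theta$ for some $\mu>0$.

Choose $\bar T$ and $\eta\le\underline\lambda/2$ so that Lemma 4 holds and Lemma 3 holds with $\epsilon=\mu/2$. On $\Theta$ we then have $-\langle\nabla\psi,d\rangle\ge TJ\mu^2/2$ and $\|d\|_F\le\kappa TJ$. Lemma 2 gives $J\le\kappa T$. For small enough $\bar\alpha$, Taylor's formula gives

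$$\psi(\theta-\alpha d)\ge\psi(\theta)+\alpha TJ\mu^2/4\quad\text{on }\Theta.\tag{12}$$

Since $J$ is bounded below, a run starting in $\Theta$ leaves it in finitely many steps. It keeps $\psi\ge\psi_0$, so it leaves with $\|\theta_j\|>4\kappa_0$. A run with $\|\theta_0-K\|\ge\varepsilon$ that starts outside $\Theta$ already satisfies this inequality. From then on, Lemma 4 gives $\|\theta_{j+1}\|^2\ge\|\theta_j\|^2+\alpha TJ(\theta_j)$. ∎

The elimination in Lemma 5 also describes the generated dynamics. With $w=0$ they are $x(k+1)=(I+WP_{T-1-k})^{-1}Fx(k)$, whose transition matrix tends to the stable matrix $\tilde F$ as $T\to\infty$. In this limit, every gain appears to stabilize the system.

### 3.3 Small noise and baselines

In this subsection, $W=\sigma^2W_0$ and the stage cost is the quadratic form of a matrix $\Lambda\succ0$. Constants $\kappa$ do not depend on $\sigma$. We take $\hat\Gamma=\Gamma$. For each fixed $T$ and $\sigma$, continuity in $\hat\Gamma$ transfers the estimates to all sufficiently long records.

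For a hyperbolic gain, define

$$X=(zI-F)^{-1}B,\qquad H=[I+\theta X;X],\qquad\bar J(\theta)=\oint\operatorname{tr}(H^*\Lambda HS).$$

At a stabilizing gain, $\bar J$ is the average cost of the policy on the noise-free system. At a destabilizing gain it remains finite, because it measures the bounded, noncausal solution of the closed-loop equations. Also define

$$h(\theta)=\sum_i\max\{0,\log|\lambda_i(F)|\},\qquad\varphi(\theta)=\tfrac12\sum_{j\ge0}\|V^{-1/2}\Delta F^jW_0^{1/2}\|_F^2,$$

where $\varphi$ is used only at stabilizing gains.

**Theorem 2.** *Let $\Theta$ be compact. There exist $\kappa_1,\kappa_2>0$ such that the following limits hold uniformly on $\Theta$ as $\sigma\to0$ and $T\to\infty$.*

*(i) If $T\le\kappa_1\log(1/\sigma)$, then $d$ and $d_b$ differ by $o(1)$ from the horizon-$T$ policy gradient of the noise-free system.*

*(ii) If all gains in $\Theta$ are stabilizing, then*

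$$J/T\to\bar J,\qquad d_b/T\to\nabla\bar J,\qquad\nabla\Psi/(T\sigma^2)\to\nabla\varphi.$$

*In particular, if $T\sigma^2\to\gamma\in[0,\infty)$, then*

$$d/T\to\nabla\bar J-\gamma\bar J\,\nabla\varphi.\tag{13}$$

*(iii) If all gains in $\Theta$ are hyperbolic and $T\ge\kappa_2\log(1/\sigma)$, then*

$$J/T\to\bar J,\qquad d_b/T\to\nabla\bar J,\qquad d/T^2\to-\bar J\,\nabla h.$$

The proof is in Appendix A.3. By (13), at stabilizing gains REINFORCE descends $\bar Je^{-\gamma\varphi}$, and a baseline restores the correct objective. At destabilizing gains, a logarithmic horizon already makes REINFORCE ascend the instability measure $h$. The next theorem shows that a baseline does not restore stability there.

**Theorem 3.** *Let $\theta_0$ be hyperbolic and destabilizing, and let $r>\|\theta_0\|$. There exist $\sigma_0,\kappa_2,\bar\alpha>0$ with the following property. If $\sigma\le\sigma_0$, $T\ge\kappa_2\log(1/\sigma)$ and $0<\alpha\le\bar\alpha/T$, then the iteration*

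$$\theta_{j+1}=\theta_j-\alpha d_b(\theta_j)$$

*leaves the ball $\|\theta\|\le r$. Every iterate up to the exit has as many unstable poles as $\theta_0$.*

*Proof.* Suppose $\ell^*F=\lambda\ell^*$ with $\ell\ne0$ and $|\lambda|\ge1$. Then $B^\top\ell\ne0$, since otherwise $\lambda$ would be an eigenvalue of $A_K$. Moreover,

$$\ell^*X=\ell^*B/(z-\lambda).\tag{14}$$

We first show that $\bar J$ has no critical point among the hyperbolic destabilizing gains. The derivative of $H$ in the direction $\delta$ is $H\delta X$, so

$$\langle\nabla\bar J,\delta\rangle=2\oint\operatorname{tr}(H^*\Lambda H\,\delta XS).\tag{15}$$

The integral is real for real $\delta$, by conjugate symmetry. At a critical point it therefore vanishes for every complex $\delta$ as well.

Take $|\lambda|>1$, $\beta=SB^\top\ell\ne0$ and $\delta=\lambda\beta\ell^*$. By (14), the integrand in (15) becomes

$$\frac{\lambda}{z-\lambda}\;\beta^*H^*\Lambda H\beta.$$

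The second factor is positive because $[I,\,-\theta]H=I$. The first has negative real part because $|z|<|\lambda|$. Thus the integral is nonzero.

Next, if $|\lambda|=1$, the function (14) is not square integrable. By Fatou's lemma, $\bar J\to\infty$ on approach to any nonhyperbolic gain.

Let $\Theta$ consist of the hyperbolic gains that have as many unstable poles as $\theta_0$ and satisfy $\|\theta\|\le r$ and $\bar J\le\bar J(\theta_0)$. The two observations show that $\Theta$ is compact and that $\|\nabla\bar J\|_F\ge\mu>0$ on it. By Theorem 2(iii), we can arrange $\|d_b/T-\nabla\bar J\|_F\le\mu/2$ on $\Theta$.

For small $\bar\alpha$, a step from $\Theta$ preserves hyperbolicity and the number of unstable poles, and lowers $\bar J$ by at least $\alpha T\mu^2/4$. Since $\bar J\ge0$, the run must leave $\Theta$. It can do so only by leaving the ball. ∎

## 4. Policy Gradient on Generated Trajectories for Output-Feedback Control

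Lemmas 1–4 use only the bounds (2), so they extend beyond the system (1). Let $[u_d;y_d]$ be any zero-mean stationary ergodic signal whose spectral density satisfies (2).

Following Cui et al. (2022), fix $T_0\ge1$ and replace the initial state by

$$\mathcal X=[y(0);\dots;y(T_0-1);u(0);\dots;u(T_0-2)].$$

The matrix $M_\theta$ now returns $u(k)-\theta y(k)$ for $T_0-1\le k\le T-1$, followed by $\mathcal X$. The cost and the score are summed over the same indices, and we sample $\mathcal X\sim\mathcal N(0,S_0)$. When $\hat\Gamma\succ0$, their pseudoinverse formula reduces to (3).

The main example is the linear plant

$$x_d(k+1)=Ax_d(k)+Bu_d(k)+e(k),\qquad y_d=Cx_d+\nu,\qquad u_d=Ky_d+v.\tag{16}$$

Here $A_K=A+BKC$ is stable, and $e,\nu,v$ are independent zero-mean i.i.d. sequences with positive definite covariances. For this plant, define $h$ and hyperbolicity using $F=A+B\theta C$.

**Theorem 4.** *(i) For every $T_0$ and $\varepsilon>0$, there exist $\bar T,\eta,\bar\alpha>0$ with the following property. If $T\ge\bar T$, $\|\hat\Gamma-\Gamma\|\le\eta$ and $0<\alpha\le\bar\alpha/T^2$, then every run of (4) either diverges to infinity or visits*

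$$\{\theta:\|\theta\|\le4\kappa_0,\ \|\nabla\psi(\theta)\|_F\le\varepsilon\}$$

*infinitely often. At the other points of the ball $\|\theta\|\le4\kappa_0$, each step increases $\psi$.*

*(ii) The plant (16) satisfies (2). If the covariances of $e$ and $\nu$ are multiplied by $\sigma^2$, then for every $\theta$,*

$$\lim_{\sigma\to0}\psi(\theta)=\tfrac12\log\det V+h(\theta).$$

*The gradients converge uniformly on compact sets of hyperbolic gains.*

The proof is in Appendix A.4. The set in part (i) depends on neither the cost nor $T_0$, so a longer extended state does not remove the drift. Part (ii) identifies the small-noise limit of the maximized function as the sum that appears in Bode's sensitivity integral. For output feedback, we do not claim that the critical point of $\psi$ is unique.

## 5. Example

Consider $x(k+1)=u(k)+e(k)$ with $K=0$, $V=S=S_0=1$, $W=\sigma^2$ and stage cost $x^2+u^2$. The optimal gain is $\theta=0$, so the data come from the optimal controller. We take $\hat\Gamma=\Gamma$.

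**Stabilizing gains.** Here $\bar J=2/(1-\theta^2)$ and $\varphi=\theta^2/(2-2\theta^2)$. The limit (13) is

$$\frac{2\theta}{(1-\theta^2)^3}\,\big(2(1-\theta^2)-\gamma\big).$$

For $0<\gamma<2$, the limiting flow reaches the optimum only from $|\theta|<\sqrt{1-\gamma/2}$. For $\gamma>2$, it carries every nonzero stabilizing gain to the stability boundary.

The local threshold can also be computed at a finite horizon. Write $w(-1)=x(0)$. Minimizing (10) gives, for $k\ge1$,

$$x(k)=w(k-1)+\theta w(k-2)-\sigma^2\theta w(k)+O(\theta^2).$$

Evaluating the Gaussian moments for $T\ge2$ yields

$$d'(0)=4T-2-2\sigma^2(T^2+2T-4).$$

At $T=30$, the optimal controller is repelling once $\sigma^2>59/956$, which holds for $\sigma\ge0.25$.

**Destabilizing gains.** For $|\theta|>1$ we have $\bar J=2/(\theta^2-1)$, which decreases as the system becomes more unstable. In the limit of Theorem 2(iii), the generated cost ranks every gain with $|\theta|>\sqrt2$ above the optimal controller.

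## 6. Conclusions

With noisy data, minimum-norm trajectory generation gives the score a mean of $-\nabla\Psi$. Over long horizons REINFORCE maximizes the associated log-determinant, and for state feedback it diverges. A baseline removes this drift, but at small noise it still fails to stabilize a destabilizing gain once the horizon exceeds a logarithmic threshold.

The drift disappears if one first fits a causal predictor, such as the transient predictor studied by Moffat et al. (2025), and then closes the loop. In that case $x(k)$ is independent of $w(k)$. Our theorems concern mean updates and long records. For records of minimal length, Lemma 1 identifies the objective exactly, but its global behavior remains open.

## Appendix

### A.1 Proof of Lemma 3

We use two classical results.

- **Szegő's theorem** (Wiener and Masani, 1957). If a stationary vector process has a bounded, uniformly positive definite spectral density $\Phi'$, the covariance $\Gamma'_T$ of $T$ consecutive samples satisfies $T^{-1}\log\det\Gamma'_T\to\oint\log\det\Phi'$.
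- **Equivalence of Gaussian moments** (Ledoux and Talagrand, 1991, Corollary 3.2). Any two positive-order moment norms of a seminorm of a centered Gaussian vector are comparable, with constants depending only on the two orders.

Work on an open ball containing $\Theta$, with $\eta\le\underline\lambda/2$. By Lemma 2, the eigenvalues of $M_\theta\hat\Gamma M_\theta^\top$ lie in a compact subset of $(0,\infty)$ independent of $T$.

The matrix $M_\theta\Gamma M_\theta^\top$ is the covariance of $T$ samples of $u_d-\theta x_d$, together with $x_d(0)$. Deleting the last block changes its log-determinant by that of an $n\times n$ Schur complement, which is $O(1)$. Szegő's theorem gives $\Psi/T\to\psi$ when $\hat\Gamma=\Gamma$.

By (3), $N_\theta$ is bounded and Lipschitz in $(\theta,\hat\Gamma)$ in spectral norm, uniformly in $T$. By (6), the same is true of $\nabla\Psi/T$. For $\hat\Gamma=\Gamma$, the Arzelà–Ascoli theorem and the convergence of $\Psi/T$ imply $\nabla\Psi/T\to\nabla\psi$ uniformly on $\Theta$. Thus, in general,

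$$\|\nabla\Psi/T-\nabla\psi\|_F\le\kappa\eta+o(1).$$

Since $c^{1/p}$ is a norm, the moment comparison gives $\mathbb Ec^2\le\kappa J^2$. The Gaussian quadratic form in (6) satisfies

$$\operatorname{Var}\langle s,\delta\rangle\le2\|\Sigma_R^{-1/2}D_\delta N_\theta\Sigma_R^{1/2}\|_F^2\le\kappa T\|\delta\|_F^2.$$

By Cauchy–Schwarz, $\|d_b\|_F\le\kappa\sqrt T\,J$. Substituting in (5) proves the lemma. ∎

### A.2 Proof of Lemma 4

Constants in this proof do not depend on $\theta$. Put $r=\|\theta\|$, and choose unit vectors $a,b$ with $\theta b=ra$ and $a^\top\theta=rb^\top$.

For $\omega\in\mathbb R^T$, let $Z\omega$ be the trajectory generated from $x(0)=0$ and $w(k)=a\omega_k$. The same constraints are met by $u(0)=a\omega_0$ together with $u(k)=0$ and $x(k)=-b\omega_k/r$ for $k\ge1$. Lemma 2 gives

$$\|Z\omega\|\le\kappa_0\big(|\omega_0|+\|\omega\|/r\big).\tag{17}$$

Let $\xi_k=b^\top x(k)$ in the random trajectory $\tau=N_\theta R$. Let $t_k$ be the constant derivative of $\xi_k$ with respect to $w(k)$ in the direction $a$. Gaussian integration by parts gives

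$$a^\top d\,b=\sum_k\mathbb E\big[c\,\xi_k\,a^\top S^{-1}w(k)\big]=J\sum_kt_k+\mathbb E\,c'(\tau;Z\xi).\tag{18}$$

Here $c'$ is the directional derivative along the range of $N_\theta$. It exists and is linear almost surely, because $R\mapsto c(N_\theta R)$ is locally Lipschitz.

We have $t_0=0$. For $k\ge1$, take $\omega$ to be the $k$th coordinate vector. The trajectory $Z\omega$ satisfies $a^\top u(k)-rb^\top x(k)=1$, and (17) gives $|a^\top u(k)|\le\kappa_0/r\le1/4$. Hence $t_k\le-3/(4r)$.

For the last term of (18), the fact that $c^{1/p}$ is a norm gives

$$|c'(\tau;\tau')|\le p\,c(\tau)^{1-1/p}c(\tau')^{1/p}.$$

As $1\le p\le2$, we also have $c(\tau')^{1/p}\le\kappa\sqrt T\|\tau'\|$ and $\|\xi\|^p\le\kappa c(\tau)$. Furthermore, $|\xi_0|\le\|\theta x(0)\|/r$, and Jensen's inequality gives

$$\mathbb E\|\theta x(0)\|^p\le\mathbb E\|u(0)\|^p\le\kappa J.$$

With (17), these bounds imply $\mathbb Ec(Z\xi)\le\kappa(\sqrt T/r)^pJ$. Hölder's inequality then bounds the last term of (18) by $\kappa\sqrt T\,J/r$. For large $T$,

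$$a^\top d\,b\le-\frac Jr\Big(\frac34(T-1)-\kappa\sqrt T\Big)\le-\frac{TJ}{2r}.$$

Finally, $\|\theta-\alpha d\|\ge a^\top(\theta-\alpha d)b=r-\alpha\,a^\top d\,b$. ∎

### A.3 Proof of Theorem 2

Write $N=N_\theta$, and let $\Lambda_T$ be the matrix of the trajectory cost. The Gaussian moment formulas and (6) give

$$J=\operatorname{tr}(N^\top\Lambda_TN\Sigma_R),\qquad\langle d_b,\delta\rangle=2\operatorname{tr}(N^\top\Lambda_TN\,D_\delta N\Sigma_R).\tag{19}$$

Throughout, $x,\tilde v,\tilde e$ denote the minimizer of (10), and we set $\tilde e(T-1)=0$. Norms of sequences are Euclidean norms of the stacked vectors.

**Part (i).** The noise-free trajectory is feasible with $\tilde e=0$ and $\mathcal E\le\kappa^T\|R\|^2$. The minimizer therefore has $\|\tilde e\|\le\sigma\kappa^T\|R\|$. Propagating this disturbance shows that $N$ differs from the noise-free generator by at most $\sigma\kappa^T$, after enlarging $\kappa$. By (5), (6) and (19), the same form of bound holds for $d$ and $d_b$. It tends to zero when $T\le\kappa_1\log(1/\sigma)$ and $\kappa_1$ is small enough.

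For parts (ii) and (iii), we compare $N$ with the Toeplitz matrix of $H$.

**Step 1: representation.** Let $\Pi$ be the spectral projector of $F$ onto its unstable subspace. Negative powers of $F$ are taken on that subspace. By compactness and hyperbolicity, there is $\varrho\in(0,1)$ such that, on $\Theta$,

$$\|F^j(I-\Pi)\|+\|F^{-j}\Pi\|\le\kappa\varrho^j\qquad(j\ge0).$$

The coefficient of $z^{-j}$ in the expansion of $(zI-F)^{-1}$ on the circle is $F^{j-1}(I-\Pi)$ for $j\ge1$, and $-F^{j-1}\Pi$ for $j\le0$. Let $\mathcal B$ be the $T\times T$ block Toeplitz matrix of these coefficients. Then $\|\mathcal B\|\le\kappa$.

The sequence $\mathcal Bf$ solves the recursion $x(k+1)=Fx(k)+f(k)$, and its initial value lies in $\operatorname{im}\Pi$. Consequently, for some $\zeta\in\operatorname{im}\Pi$,

$$x(k)=\big(\mathcal B(Bw+\tilde e)\big)(k)+F^k(I-\Pi)x(0)+F^{k-T+1}\zeta.\tag{20}$$

Also $x(k+1)=A_Kx(k)+B\tilde v(k)+\tilde e(k)$, so

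$$\|x\|\le\kappa\big(\|R\|+\|\tilde v\|+\|\tilde e\|\big).\tag{21}$$

**Step 2: a bound independent of $\sigma$.** Put $x^w=\mathcal B(Bw)$. Compare the minimizer with the sequence that has the prescribed initial state and equals $x^w$ for $k\ge1$. This sequence has $\mathcal E\le\kappa\sigma^{-2}\|R\|^2$. Hence $\|\tilde e\|\le\kappa\|R\|$.

If $\Pi=0$, (20) already gives $\|N\|\le\kappa$. Otherwise, choose $\kappa_2$ so that $\varrho^T\le\sigma^2$. Equation (20) at $k=T-1$, together with (21), gives

$$\|\zeta\|\le\kappa(\|R\|+\|\tilde v\|).$$

Form a second competitor by subtracting $F^{k-T+1}\zeta$ from $x(k)$ for $k\ge1$. By (20), its norm is at most $\kappa\|R\|$. Its disturbance differs from $\tilde e$ only at time zero, by $-F^{2-T}\zeta$. Optimality gives

$$\begin{aligned}\|\tilde v\|^2&\le\kappa\|R\|^2+\kappa\sigma^{-2}\varrho^T\|\zeta\|\big(\|R\|+\varrho^T\|\zeta\|\big)\\&\le\kappa\|R\|^2+\kappa\|R\|\|\tilde v\|+\kappa\sigma^2\|\tilde v\|^2.\end{aligned}$$

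For small $\sigma$, this implies $\|\tilde v\|\le\kappa\|R\|$. Thus $\|N\|\le\kappa$ by (21).

**Step 3: approximation.** Define $N^\circ R=[\theta x^w+w;x^w]$. Up to row order and zero columns for $x(0)$, this is the block Toeplitz matrix of $H$.

Consider the subspace of vectors $R$ with $x(0)=x^w(0)$, which has codimension $n$. On it, $N^\circ R$ is feasible with zero disturbance and $\mathcal E\le\kappa\|R\|^2$. The minimizer therefore has $\|\tilde e\|\le\kappa\sigma\|R\|$. Since $(I-\Pi)x(0)=0$ on this subspace, (20) gives

$$x(k)-x^w(k)=(\mathcal B\tilde e)(k)+F^{k-T+1}\zeta.$$

The last term ranges over a fixed subspace of dimension at most $n$. Project orthogonally onto the codimension-$n$ subspace on the input side, and away from the trajectories of this last term on the output side. This writes $N-N^\circ$ as a matrix of norm at most $\kappa\sigma$ plus a matrix of rank at most $2n$. The latter has bounded norm by Step 2. Hence

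$$\|N-N^\circ\|_F\le\kappa(1+\sigma\sqrt T).$$

**Step 4: traces.** Replacing $N$ by $N^\circ$ in (6) and (19) changes each trace by at most $\kappa\sqrt T\|N-N^\circ\|_F=o(T)$. The resulting traces involve products of block Toeplitz matrices with exponentially decaying blocks. Each equals $T$ times the circle average of the trace of the product of the symbols, plus $O(1)$.

Using (15), we obtain

$$J/T\to\bar J,\qquad d_b/T\to\nabla\bar J,\qquad\langle\nabla\Psi,\delta\rangle/T\to-\oint\operatorname{tr}(\delta X).$$

Jensen's formula gives $h=\oint\log|\det(zI-F)|$, so the last limit is $\langle\nabla h,\delta\rangle$. Together with (5), this proves (iii) and the first two limits in (ii).

**Step 5: the drift at stabilizing gains.** Let $\mathcal K$ be the $(T-1)\times(T-1)$ lower triangular block Toeplitz matrix with blocks $V^{-1/2}\Delta F^jW_0^{1/2}$, $j\ge0$. In (10) with $R=0$, change variables from $x$ to $\tilde e$. This change has determinant one, so (11) becomes

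$$\Psi=\text{const}+\tfrac12\log\det(I+\sigma^2\mathcal K^\top\mathcal K),$$

where the constant does not depend on $\theta$. On $\Theta$, the matrix $\mathcal K$ and its derivatives are bounded uniformly in $T$. Therefore

$$\nabla\Psi=\tfrac12\sigma^2\nabla\|\mathcal K\|_F^2+O(T\sigma^4).$$

Exponential decay of the blocks and their derivatives gives $\nabla\|\mathcal K\|_F^2/(2T)\to\nabla\varphi$. This proves the third limit in (ii), and (13) follows from (5). ∎

### A.4 Proof of Theorem 4

**Part (i).** The proofs of Lemmas 1–4 apply with $y$ in place of $x$ and time $T_0-1$ in place of time zero. Each comparison trajectory keeps the prescribed block $\mathcal X$. The Schur complement in Appendix A.1 has the fixed size of $\mathcal X$. The function $c^{1/p}$ is now a seminorm, which suffices in both appendices.

Apply Lemma 3 on the ball $\|\theta\|\le4\kappa_0$ with $\epsilon=\varepsilon/2$. For small $\bar\alpha$, inequality (12) holds with $\mu=\varepsilon$ wherever $\|\nabla\psi\|_F\ge\varepsilon$ in this ball.

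By Lemma 4, a run that does not diverge stays in the ball. If it visited the stated set only finitely often, $\psi$ would eventually increase by at least a fixed amount at every step. This is impossible because $\psi$ is bounded on the ball.

**Part (ii).** Suppose the spectral density of $a^*u_d+b^*y_d$ vanishes at some point $z$ of the circle. With $f=K^\top a+b$, this signal is $a^*v+f^*y_d$, where

$$y_d=C(zI-A_K)^{-1}(Bv+BK\nu+e)+\nu.$$

The coefficients of all three noises must vanish. That of $e$ gives $f^*C=0$, that of $\nu$ then gives $f=0$, and that of $v$ gives $a=0$. Hence $b=0$. The continuous function $\Phi$ is therefore positive definite on the circle, which proves (2).

As $\sigma\downarrow0$, the spectral density of $u_d-\theta y_d$ decreases to $YVY^*$, where

$$Y=I-\Delta C(zI-A_K)^{-1}B,\qquad\det Y=\frac{\det(zI-F)}{\det(zI-A_K)}.$$

Monotone convergence and Jensen's formula give the stated limit of $\psi$, because $A_K$ is stable. On compact sets of hyperbolic gains, $YVY^*$ is uniformly positive definite on the circle. The integrand of (7) and its gradient then converge uniformly. ∎
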